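# Maximum Independent Set of Rectangles and Boxes without a Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Maximum Independent Set on intersection graphs of axis-parallel rectangles, when the input is the graph alone. Recovering the rectangles from the graph is NP-hard, and the known polynomial-time algorithms with constant or logarithmic approximation factors need their coordinates. Our main result is a randomized constant-factor approximation algorithm for the unweighted problem that uses only the graph. It identifies most crossings between rectangles from adjacency information, and uses them to reduce the instance to pieces of polylogarithmic size.

We also consider intersection graphs of $d$-dimensional boxes, for any fixed $d$. Again using only the graph, we obtain randomized polynomial-time $2^{O((\log\log n)^3)}$-approximation algorithms for weighted Maximum Independent Set and for coloring. To our knowledge, no polynomial-time $n^{o(1)}$-approximation for independent set was known in this model, even for rectangles.

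## 1 Introduction

The *boxicity* of a graph $G$ is the least $d$ for which $G$ is the intersection graph of axis-parallel boxes in $\mathbb{R}^d$. Such a family of boxes is a *representation* of $G$. Graphs of boxicity at most 2 are called *rectangle graphs*. In this paper we are given an $n$-vertex graph that is promised to have boxicity at most $d$, with no representation, and we wish to find a large independent set.

On general graphs, Maximum Independent Set has no $n^{1-\epsilon}$-approximation unless NP = ZPP [14]. Much more is possible when a representation is supplied. For rectangles, Chalermsook and Chuzhoy [4] improved the earlier $O(\log n)$ factor [1] to $O(\log\log n)$, and they deduced an $O((\log n)^{d-2}\log\log n)$-approximation in dimension $d$. Chalermsook and Walczak [5] extended the planar result to weights. For unweighted rectangles, Mitchell [20] obtained a constant factor, which Gálvez et al. [12] lowered to $2+\epsilon$. Kisfaludi-Bak [16] has recently announced a PTAS.

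All of these algorithms work with coordinates. Chalermsook and Chuzhoy state this assumption explicitly, and point out that finding a representation is NP-hard already for $d=2$ [17]. This leaves a basic question. Does low boxicity itself make large independent sets easy to find, or does the algorithm need the solution of an NP-hard problem as advice?

The *value* of the optimum can be estimated from the graph. A graph of bounded boxicity has polynomially many maximal cliques [23], so its clique LP-relaxation can be solved efficiently. Zerbib [25] recently proved that this relaxation has constant integrality gap on rectangle graphs. The difficulty is in finding an independent set, since the known ways of rounding the relaxation use the geometry.

**Related Work.** Raghavan and Spinrad [22] advocated algorithms that do not rely on a representation. Approximation schemes of this kind are known for unit disks [21], and local search gives one for unweighted pseudo-disks [6]. These objects cannot cross one another as rectangles do. Using separators, Fox and Pach [9] obtained $n^{\epsilon}$-approximations for curves with boundedly many pairwise crossings. Bonnet and Chang [3] gave a *quasi-polynomial* time approximation scheme for graph classes whose separators are strongly sublinear in the number of edges. Rectangle graphs have such separators [18]. For $d\ge3$, Tomon's construction [24] shows that the clique relaxation has integrality gap $\Omega((\log n/\log\log n)^{d-2})$.

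**Our Results and Techniques.** Let $\mathsf{LP}(G)$ be the value of the clique relaxation, which is an upper bound on the optimum. Our main result is the following.

**Theorem 1.1.** *There is a randomized algorithm, with polynomial expected running time, that is given an unweighted graph $G$ of boxicity at most 2, without a representation, and returns an independent set of size $\Omega(\mathsf{LP}(G))$. In particular, it is a constant-factor approximation algorithm.*

The constant is large, and we do not try to optimize it. Our second result covers every dimension and allows weights.

**Theorem 1.2.** *For every fixed $d$, there is a randomized polynomial-time algorithm that is given an $n$-vertex graph $G$ of boxicity at most $d$ with positive vertex weights, without a representation, and returns with high probability an independent set of weight at least $\mathsf{LP}(G)/2^{O((\log\log n)^3)}$. The hidden constant and the exponent of the running time depend on $d$.*

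**Corollary 1.1.** *For every fixed $d$, a graph $G$ of boxicity at most $d$ can be colored without a representation, in randomized polynomial time and with high probability, using $\omega(G)\cdot2^{O((\log\log n)^3)}$ colors, where $\omega(G)$ is its clique number.*

For $d\ge3$ our factor is larger than the polylogarithmic one that is available with a representation.

Both algorithms first reduce the clique size to $O(\log n)$, and then cover the edges by complete bipartite subgraphs, or *bicliques*, with polylogarithmically many at each vertex.

In the plane, a large biclique must look like a grid, apart from a few of its members. A counting test tells whether a vertex runs in the same direction in two such grids. Solving the resulting parity constraints approximately recovers most crossings, up to an exchange of the axes. We then give every vertex an interval of levels. The vertices available at any one level induce a sparse graph, and some level retains a constant fraction of the LP-value. Separators break this level into tiny pieces.

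In higher dimensions we do not recover directions. We show instead that the vertices can be placed on a sphere so that every biclique, apart from a few members, is split by a hyperplane with margin $\Omega(1/\log\log n)$. Semidefinite programming finds such a placement, and a Gaussian rounding selects one side of every biclique.

Several ideas come from earlier work. Measuring a rectangle by the cliques that cross it, and showing that large cliques create room in this measure, is due to Chalermsook and Chuzhoy [4] and was developed in [5]. Our treatment of intervals of different lengths follows the distinction between corner containment and spanning in Zerbib's proof [25]. The parity constraints are a noise-tolerant form of Gallai's forcing relation [10]. The greedy construction of the cover follows Cohen et al. [7], and the Gaussian rounding adapts that of Karger, Motwani and Sudan [15].

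**Organization.** Section 2 contains preliminaries. We prove Theorem 1.1 in Section 3, and Theorem 1.2 and Corollary 1.1 in Section 4. Two proofs that use standard techniques appear in the appendices.

## 2 Preliminaries

The dimension $d$ is a constant, and $\log n$ stands for $\log_2(n+2)$. Our algorithms see only graphs. In the analysis we fix a representation by closed boxes and identify vertices with their boxes. After a small perturbation, all endpoints on each axis are distinct. We often use the fact that pairwise intersecting boxes have a common point.

For a vertex set $A$, let $\Gamma(A)$ be the set of vertices that are equal or adjacent to every member of $A$.

**Claim 2.1.** *In a graph of boxicity at most $d$, every non-empty vertex set $A$ has a subset $Z$ with $|Z|\le2d$ and $\Gamma(Z)=\Gamma(A)$.*

*Proof.* For each axis, put into $Z$ the member of $A$ with the largest left endpoint and the member with the smallest right endpoint. A box that meets all of these meets every member of $A$. □

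A maximal clique $K$ satisfies $K=\Gamma(K)$. Hence there are at most $n^{2d}$ maximal cliques, and they can be listed in polynomial time. For weights $w$, we can therefore solve

$$
\begin{aligned}
(LP)\quad \max\quad & \sum_u w(u)z_u\\
\text{s.t.}\quad & \sum_{u\in K}z_u\le1 &&\text{for all maximal cliques }K,\\
& z_u\ge0 &&\text{for all vertices }u.
\end{aligned}
$$

Its value is $\mathsf{LP}(G)$. Section 3 uses the following three known results.

**Theorem 2.1.** [25, Proposition 4 and Lemma 5] *There is an absolute constant $c_0$ such that every unweighted rectangle graph $G$ has an independent set of size at least $\mathsf{LP}(G)/c_0$.*

**Theorem 2.2.** [13] *Given constraints on $m$ Boolean variables, each requiring that two literals be equal, one can find in polynomial time an assignment that violates at most $O(\log m)$ times the minimum possible number of constraints.*

**Theorem 2.3.** [18, 19, 8] *Given a rectangle graph with $m\ge2$ vertices and $e$ edges, one can find in polynomial time, from the graph alone, a set of $O(\sqrt e\log m)$ vertices whose removal leaves components with at most $3m/4$ vertices.*

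Theorem 2.3 combines Lee's $O(\sqrt e)$ separator bound for string graphs [18] with the approximation algorithms for balanced vertex separators in general graphs [19, 8].

A *blow-up* of $G$ is obtained by replacing every vertex with a possibly empty clique of copies, which inherit its weight and adjacencies. Blowing up does not increase boxicity. An independent set of a blow-up gives an independent set of $G$ of the same weight.

A *biclique* is a pair of disjoint non-empty vertex sets, called its *sides*, with all edges between them present. Edges inside a side are allowed. A *cover* is a family of bicliques such that every edge joins the two sides of at least one of them. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Given a positively weighted $n$-vertex graph $G$ of boxicity at most $d$, one can compute in expected polynomial time integers $M=O(\log n)$ and $D=O(\log^{2d+2}n)$, a blow-up $H$ of $G$, and a cover of $H$, such that:*

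- *every clique of $H$ has at most $M$ vertices;*
- *every vertex of $H$ belongs to at most $D$ bicliques of the cover;*
- *the total weight of $H$ is at least $M\cdot\mathsf{LP}(G)/8$.*

We call $H$, with its cover, a *canonical instance*. Its number of vertices is denoted by $N$, and $N\le nM$.

## 3 The Algorithm

In this section we prove Theorem 1.1. All graphs are unweighted rectangle graphs. We write $X(u)$ and $Y(u)$ for the two projections of rectangle $u$. If $X(u)\subset X(v)$ and $Y(v)\subset Y(u)$, with $u\ne v$, then $v$ *crosses $u$ horizontally* and $u$ *crosses $v$ vertically*.

Sparse rectangle graphs can be handled by separators, so our task is to destroy the large bicliques while keeping a constant fraction of the LP-value. The choices for different bicliques must be coordinated, since a vertex may lie in $D$ of them. We coordinate them through a single threshold.

### 3.1 Algorithm Description

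The algorithm performs two iterations of the following reduction.

**Theorem 3.1.** *There is an absolute constant $C$ and an expected polynomial-time algorithm that, given an $n$-vertex rectangle graph $G$, computes a blow-up $G'$ of $G$ with $\mathsf{LP}(G')\ge2^{-15}\mathsf{LP}(G)$, whose components have at most $C\log^Cn$ vertices each.*

Assume this theorem for now. Apply it to $G$, and then separately to every component of $G'$. Since $\mathsf{LP}$ is additive over components, we obtain a blow-up $G''$ of $G$ with $\mathsf{LP}(G'')\ge2^{-30}\mathsf{LP}(G)$.

The components of $G''$ have $O((\log\log n)^C)=O(\log n)$ vertices. Exhaustive search therefore finds a maximum independent set of $G''$ in polynomial time. By Theorem 2.1, its size is at least $2^{-30}\mathsf{LP}(G)/c_0$. This proves Theorem 1.1.

### 3.2 Iteration Description

We compute a canonical instance $H$, so that $N\ge M\cdot\mathsf{LP}(G)/8$. Set

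$$t=\lceil c_1MD^2\log n\rceil,\qquad E=2MD+24tD,$$

where $c_1\ge36$ is a sufficiently large constant. A biclique of the cover is *large* if both sides have at least $t$ vertices, and *small* otherwise. The iteration has four steps.

**Step 1: Orientation of Large Bicliques.** A *row* is a set of rectangles met by one horizontal line, and a *stack* is a set met by one vertical line. A set that is both is a clique.

**Claim 3.1.** *One side of a large biclique is a row and the other is a stack. One can mark at most $2M$ members of each side so that every unmarked member of the stack crosses every unmarked member of the row horizontally.*

*Proof.* Suppose two members of one side have disjoint projections on some axis. Then the projections of all members of the other side contain the gap between them. So on each axis, the projections of at least one side have a common point. The same side cannot serve for both axes, because $t>M$. This proves the first assertion.

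Let $X^*$ be the intersection of the $x$-projections of the stack, and $Y^*$ the intersection of the $y$-projections of the row. For every $u$ in the row, $X(u)$ meets $X^*$. Mark $u$ if $X(u)\not\subseteq X^*$. In that case $X(u)$ contains an endpoint of $X^*$, and the members of the row containing a given endpoint form a clique. So at most $2M$ are marked. Treat the stack symmetrically, using $Y^*$. Unmarked $u$ in the row and $v$ in the stack satisfy $X(u)\subseteq X^*\subseteq X(v)$ and $Y(v)\subseteq Y^*\subseteq Y(u)$. □

We call the unmarked members *regular* in the biclique. The algorithm knows neither which members are regular nor which side is the row.

Suppose $u$ belongs to large bicliques $\beta$ and $\beta'$, and let $O$ and $O'$ be their sides that do not contain $u$. We call $\beta$ and $\beta'$ *transverse at $u$* if more than half of the pairs in $O\times O'$ are equal or adjacent. This can be tested in the graph.

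**Claim 3.2.** *If $u$ is regular in $\beta$ and $\beta'$, then they are transverse at $u$ iff $u$ lies in the row of one and the stack of the other.*

*Proof.* Suppose $u$ lies in the row of $\beta$ and the stack of $\beta'$. The regular members of $O$ cross $u$ horizontally, and those of $O'$ cross $u$ vertically. All such pairs intersect, and they make up a fraction at least $(1-2M/t)^2>1/2$ of $O\times O'$.

Suppose instead that $O$ and $O'$ are both stacks. In a stack, at most $M$ of the $y$-projections contain any given point. When two intervals meet, one contains the lower endpoint of the other. So at most $M(|O|+|O'|)\le(2M/t)|O||O'|$ pairs intersect, which is less than half. The case of two rows is symmetric. □

Introduce a Boolean variable for each large biclique, which declares one side *low* and the other *high*. For each vertex $u$ in some large biclique, fix one such biclique $\beta_u$. For every other large biclique $\beta$ containing $u$, add this constraint:

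> $u$ is low in exactly one of $\beta$ and $\beta_u$ iff they are transverse at $u$.

We solve the system by Theorem 2.2 and fix the resulting assignment. Let $\mathrm{Up}(u)$ be the union of the high sides of the large bicliques in which $u$ is low. Let $\mathrm{Down}(u)$ be the union of the low sides of those in which $u$ is high. Thus $v\in\mathrm{Up}(u)$ iff $u\in\mathrm{Down}(v)$.

The next definitions are for the analysis only. Suppose $u$ is regular in all its large bicliques. It is *upright* if the low side of each of them is the row, and *sideways* if the low side of each is the stack. A vertex in no large biclique is both.

For any vertex $u$, let $\mathrm{Err}(u)$ consist of the opposite sides of its small bicliques, together with the irregular members of the opposite sides of its large bicliques.

**Lemma 3.1.** *All but $N/12$ vertices are upright or sideways, and all but $N/12$ vertices satisfy $|\mathrm{Err}(u)|\le E$. Every upright vertex $u$ has the following properties.*

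*P1. Every neighbor of $u$ lies in $\mathrm{Up}(u)\cup\mathrm{Down}(u)\cup\mathrm{Err}(u)$.*

*P2. Every member of $\mathrm{Up}(u)\setminus\mathrm{Err}(u)$ crosses $u$ horizontally.*

*P3. Every member of $\mathrm{Down}(u)\setminus\mathrm{Err}(u)$ crosses $u$ vertically.*

*Proof.* There are at most $ND/(2t)$ large bicliques, so at most $2MDN/t$ vertices are irregular in one of them. By Claim 3.2, the assignment that makes every row low satisfies the constraints of all other vertices. It therefore violates at most $2MD^2N/t$ constraints, and our assignment violates $O(MD^2N\log n/t)$.

For $c_1$ large enough, all but $N/12$ vertices are thus regular everywhere and have all their constraints satisfied. Let $u$ be such a vertex. Both assignments satisfy its constraints, so they agree on all its large bicliques or disagree on all of them. Hence $u$ is upright or sideways.

Every small biclique has a side with fewer than $t$ members. Charge each of its edges to the endpoint on the other side. A vertex receives at most $tD$ charges, so small bicliques cover at most $tDN$ edges. At most $N/12$ vertices are incident to more than $24tD$ of these edges. The large bicliques contribute at most $2MD$ members to $\mathrm{Err}(u)$, which gives the second assertion.

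Property P1 holds because the bicliques form a cover. Properties P2 and P3 follow from Claim 3.1. □

**Step 2: Heights.** We give each vertex an integer *height* $h(u)\in[0,M]$. Initially all vertices are unlabeled. For $j=M,M-1,\ldots,1$, *phase $j$* repeats the following operation for as long as possible.

> Find a clique $Q$ of size $j$, a large biclique $\beta$, and a set $W\subseteq\Gamma(Q)$ of exactly $t$ unlabeled vertices on the high side of $\beta$. Give every member of $W$ height $j$, and call $Q$ its *witness*.

Vertices that are never labeled get height 0 and the empty witness.

The operation takes polynomial time. For each $\beta$ and each set $Z$ of at most four vertices, let $W_Z$ be the set of unlabeled members of $\Gamma(Z)$ on the high side of $\beta$. Test whether $|W_Z|\ge t$ and $\Gamma(W_Z)$ contains a clique of size $j$. A successful test supplies $Q$ and $W$. Conversely, if they exist, then Claim 2.1 gives $Z$ with $\Gamma(Z)=\Gamma(Q)$, and the test succeeds for this $Z$.

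For the analysis, an operation *spoils* all members of $Q$. If the high side of $\beta$ is a stack, it also spoils each $u\in W$ with $Y(u)\not\subseteq\bigcap_{q\in Q}Y(q)$. If the high side is a row, we use $x$-projections in this rule.

**Claim 3.3.** *At most $N/12$ vertices are spoiled.*

*Proof.* Consider an operation in which the high side is a stack; the other case is symmetric. For each $u\in W$, the interval $Y(u)$ meets $\bigcap_{q\in Q}Y(q)$. So it lies inside this intersection or contains one of its endpoints. The members of a stack containing a given endpoint form a clique. Hence the operation spoils at most $3M$ vertices. There are at most $N/t$ operations, and $t\ge36M$. □

**Step 3: Intervals.** For a positive integer $\tau$, let $\mathrm{hi}_\tau(u)$ be the $\tau$-th smallest height among the members of $\mathrm{Up}(u)$, or $M$ if there are fewer than $\tau$ members. This is an integer in $[0,M]$ that is non-decreasing in $\tau$, so it changes at most $M$ times. By averaging, we can choose

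$$\tau\in\{\,2Dt+E+M+2Ei\;:\;0\le i<12M\,\}$$

so that all but $N/12$ vertices satisfy

$$\mathrm{hi}_\tau(u)=\mathrm{hi}_{\tau+2E}(u).\tag{1}$$

Write $\mathrm{hi}=\mathrm{hi}_\tau$. Next, let $\mathrm{lo}_\sigma(u)$ be the $\sigma$-th largest value of $\mathrm{hi}$ on $\mathrm{Down}(u)$, or 0 if $|\mathrm{Down}(u)|<\sigma$. In the same way, choose $\sigma\in\{12\tau+2Ei:0\le i<12M\}$ so that all but $N/12$ vertices satisfy

$$\mathrm{lo}_\sigma(u)=\mathrm{lo}_{\sigma+2E}(u).\tag{2}$$

Write $\mathrm{lo}=\mathrm{lo}_\sigma$. The *interval* of $u$ is $I(u)=[\mathrm{lo}(u),\mathrm{hi}(u))$.

**Claim 3.4.** *All but $N/12$ vertices satisfy $\mathrm{lo}(u)\le h(u)$.*

*Proof.* Count the pairs $(q,u)$ with $u\in\mathrm{Up}(q)$ and $h(u)<\mathrm{hi}(q)$. Each $q$ occurs in fewer than $\tau$ of them. Each $u$ with $\mathrm{lo}(u)>h(u)$ occurs in at least $\sigma\ge12\tau$ of them. □

**Step 4: Choice of a Level.** For $\theta\in\{0,\ldots,M-1\}$, let $H_\theta$ be the subgraph induced by the vertices with $\theta\in I(u)$. Put $\Delta=\sigma+tD$, which is polylogarithmic in $n$.

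**Claim 3.5.** *Every set of $m$ vertices of $H_\theta$ spans at most $\Delta m$ edges.*

*Proof.* Charge the edges of small bicliques as in Lemma 3.1, at most $tD$ to each vertex. Every other edge has the form $qu$ with $q\in\mathrm{Down}(u)$, and we charge it to $u$. If both ends lie in $H_\theta$, then $\mathrm{hi}(q)>\theta\ge\mathrm{lo}(u)$. Fewer than $\sigma$ members of $\mathrm{Down}(u)$ satisfy this inequality. □

The next claim follows by applying Theorem 2.3 recursively; see Appendix B.

**Claim 3.6.** *One can find in polynomial time at most $N/(4032M)$ vertices whose removal from $H_\theta$ leaves components of size $O(M^3\Delta^{3/2})$.*

We choose the $\theta$ that maximizes $\mathsf{LP}(H_\theta)$, remove these vertices, and return the remaining graph as $G'$. Its components have the required size. It remains to prove the following.

**Lemma 3.2.** *Some $\theta$ satisfies $\mathsf{LP}(H_\theta)\ge N/(2016M)$.*

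Removing a vertex lowers $\mathsf{LP}$ by at most 1. So Lemma 3.2 gives $\mathsf{LP}(G')\ge N/(4032M)\ge2^{-15}\mathsf{LP}(G)$, and Theorem 3.1 follows.

### 3.3 Proof of Lemma 3.2

Call a vertex $u$ *good* if it is upright or sideways, has $|\mathrm{Err}(u)|\le E$, is not spoiled, satisfies (1), satisfies (2), and has $\mathrm{lo}(u)\le h(u)$. Each of these six conditions fails for at most $N/12$ vertices, so at least $N/2$ vertices are good.

Exchanging the axes of the representation exchanges upright and sideways vertices. It affects neither the algorithm nor the set of good vertices. We may therefore assume that the set $V^*$ of good upright vertices has size at least $N/4$.

We first show that a clique cannot be concentrated on a short range of levels.

**Claim 3.7.** *Let $K\subseteq V^*$ be a non-empty clique, and suppose that $h(u)\ge a$ and $\mathrm{hi}(u)\le b$ for all $u\in K$. Then $|K|\le6(b-a)$.*

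*Proof.* Let $p=(p_x,p_y)$ be a point common to $K$. We classify each $u\in K$ in two ways.

First, let $Q_u$ be the witness of $u$. If $h(u)>0$, then $u$ was labeled as a member of a high side, which is a stack because $u$ is upright. As $u$ is not spoiled, the rectangle $\bigcap Q_u$ meets $u$ and its $y$-projection contains $Y(u)$. So there is $x_u\in X(u)$ such that every member of $Q_u$ contains the segment $\{x_u\}\times Y(u)$. If $h(u)=0$, put $x_u=p_x$. Call $u$ *left* if $x_u\le p_x$, and *right* otherwise.

Second, call $u$ *free* if $|\mathrm{Up}(u)|<\tau$. If $u$ is not free, then at least $\tau$ members of $\mathrm{Up}(u)$ have height at most $b$. By P2, at least $\tau-E$ of them cross $u$ horizontally. At most $M$ of these contain $p$, and each of the others lies entirely above or entirely below the line $y=p_y$. Recall that $\tau-E-M\ge2Dt$. So there is a set $W_u$ of $t$ of them that lie on the same side of this line and belong to the high side of one large biclique. Call $u$ *upper* if $W_u$ is above the line, and *lower* otherwise.

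This splits $K$ into at most six classes. We show that each non-empty class $F$ has $|F|\le b-a$.

Let $P\in F$ have $x_P$ closest to $p_x$. For every $u\in F$, the point $x_P$ lies between $x_u$ and $p_x$, so $x_P\in X(u)$. Hence all members of $Q=Q_P\cup F$ contain $(x_P,p_y)$, and $Q$ is a clique. The members of $Q_P$ are spoiled and those of $F$ are not, so

$$|Q|=h(P)+|F|\ge a+|F|.$$

It suffices to show that $|Q|\le b$. If the class is free, then $|Q|\le M=\mathrm{hi}(P)\le b$.

Suppose the class is upper; the lower case is symmetric. Let $R\in F$ have the lowest top side, with $y$-coordinate $y_R$. Every member of $Q$ contains the segment $\{x_P\}\times[p_y,y_R]$. Every member of $W_R$ crosses $R$ horizontally above $p$, so it meets this segment. Thus $W_R\subseteq\Gamma(Q)$. When phase $|Q|$ ended, the members of $W_R$ could not all have been unlabeled. One of them therefore has height at least $|Q|$. Its height is also at most $b$, so $|Q|\le b$. □

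Applied to a single vertex, Claim 3.7 gives $h(u)<\mathrm{hi}(u)$. Hence every $u\in V^*$ has an interval of length $\ell(u)=\mathrm{hi}(u)-\mathrm{lo}(u)\ge1$. Since $\mathrm{lo}(u)\le h(u)$, we also obtain:

$$\text{a clique in }V^*\text{ whose intervals all lie in }[a,b]\text{ has at most }6(b-a)\text{ members.}\tag{3}$$

By itself, (3) would lose a factor of $\log M$, because there are that many scales of interval length. The next claim lets us avoid this loss.

**Claim 3.8.** *Let $S,T\in V^*$ be adjacent, with $\mathrm{lo}(S)<\mathrm{lo}(T)$ and $\mathrm{hi}(T)<\mathrm{hi}(S)$. Then $T$ contains a corner of $S$.*

*Proof.* Suppose that $Y(T)\subset Y(S)$, and let $v\in\mathrm{Up}(T)\setminus\mathrm{Err}(T)$. By P2, $Y(v)\subset Y(T)\subset Y(S)$ and $X(v)\supset X(T)$. So $v$ is a neighbor of $S$ that does not cross $S$ vertically. By P1 and P3, $v\in\mathrm{Up}(S)\cup\mathrm{Err}(S)$. It follows that $|\mathrm{Up}(T)\setminus\mathrm{Up}(S)|\le2E$. Using (1),

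$$\mathrm{hi}(S)=\mathrm{hi}_\tau(S)\le\mathrm{hi}_{\tau+2E}(T)=\mathrm{hi}(T),$$

a contradiction.

If $X(T)\subset X(S)$, the symmetric argument gives $|\mathrm{Down}(T)\setminus\mathrm{Down}(S)|\le2E$. Then (2) gives $\mathrm{lo}(S)\ge\mathrm{lo}_{\sigma+2E}(T)=\mathrm{lo}(T)$, again a contradiction.

So on each axis, the projection of $T$ meets that of $S$ without lying inside it, and therefore contains one of its endpoints. □

We now construct a fractional solution. For $u\in V^*$, let $J(u)$ be the open middle third of $I(u)$. For real $\theta$, put $y_u(\theta)=1/\ell(u)$ if $\theta\in J(u)$, and $y_u(\theta)=0$ otherwise. Then $\int y_u(\theta)\,d\theta=1/3$.

For adjacent $S,T\in V^*$, call $T$ a *short neighbor* of $S$ if $\ell(T)\le\ell(S)/3$ and $J(T)\cap J(S)\ne\emptyset$. In this case $\mathrm{lo}(S)<\mathrm{lo}(T)$ and $\mathrm{hi}(T)<\mathrm{hi}(S)$, so $T$ contains a corner of $S$. Applying (3) at each corner shows that $S$ has at most $24\ell(S)$ short neighbors.

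Let $\lambda_S(\theta)$ be the sum of $y_T(\theta)$ over these neighbors. Its integral is at most $8\ell(S)$. So $\lambda_S(\theta)>48$ on a set of measure at most $\ell(S)/6$, which is half the length of $J(S)$. Put $y'_S(\theta)=y_S(\theta)$ when $\lambda_S(\theta)\le48$, and $y'_S(\theta)=0$ otherwise. Then $\int_0^My'_S(\theta)\,d\theta\ge1/6$. Hence some $\theta\in[0,M)$ has

$$\sum_{u\in V^*}y'_u(\theta)\ge\frac{|V^*|}{6M}\ge\frac{N}{24M}.$$

Fix this $\theta$. Consider a clique of vertices with $y'_u(\theta)>0$, and let $S$ be its member with the longest interval.

- Members $T$ with $\ell(T)\le\ell(S)/3$ are short neighbors of $S$. Their total value is at most $\lambda_S(\theta)\le48$.
- The other members have intervals inside $[\theta-\ell(S),\theta+\ell(S)]$. By (3) there are at most $12\ell(S)$ of them. Each has value below $3/\ell(S)$, so their total is at most 36.

Thus $y'(\theta)/84$ is feasible for (LP). Its support lies in $H_{\lfloor\theta\rfloor}$, because the intervals have integer endpoints. Its value is at least $N/(2016M)$. This proves Lemma 3.2 and completes the proof of Theorem 1.1. □

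## 4 Higher Dimensions

We now prove Theorem 1.2. Let $H$ be a canonical instance for the weighted graph $G$, and write $w(H)$ for its total weight. Name the sides of each biclique $\beta$ of the cover $A_\beta$ and $B_\beta$, in either order.

For the analysis, we use the levels that underlie the divide-and-conquer algorithms of [1, 2]. Take a representation whose endpoints lie in $\{1,\ldots,2N\}$, and put $k=\lceil\log_2(2N+1)\rceil$. The *level* of a positive integer is the exponent of the largest power of 2 dividing it.

The $i$-th projection of a box $u$ contains a unique integer $c$ of maximum level. We call it the *center*, and denote its level by $e_i(u)\in\{0,\ldots,k-1\}$. The projection lies in the *cell* $(c-2^{e_i(u)},c+2^{e_i(u)})$. Cells are open dyadic intervals, so two cells that meet are nested.

For a biclique $\beta$, put $m_i(\beta)=\min_{u\in A_\beta}e_i(u)$.

**Claim 4.1.** *At most $Mk^d$ vertices $v\in B_\beta$ satisfy $e_i(v)\ge m_i(\beta)$ for all $i$.*

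*Proof.* For each $i$, fix $u_i\in A_\beta$ with $e_i(u_i)=m_i(\beta)$. If $v$ is as in the claim, its $i$-th cell meets the $i$-th cell of $u_i$ and is at least as long, so it contains that cell. Hence $e_i(v)$ determines the $i$-th cell of $v$, and also its center. Such vertices with the same vector of levels therefore share a point, and there are at most $M$ of them. There are $k^d$ vectors of levels. □

Put $L=\lceil\log_2k\rceil+1$ and $r=2(1+dL)=O(\log\log n)$. The following semidefinite program depends only on the cover. It has a vector $x_u$ for each vertex, a vector $z_\beta$ for each biclique, and numbers $\xi_{v,\beta}\ge0$.

$$
\begin{aligned}
(SDP)\quad &\|x_u\|^2=1,\quad\|z_\beta\|^2\le r^2 &&\text{for all }u,\beta,\\
&\langle x_u,z_\beta\rangle\ge1 &&\text{for all }\beta\text{ and }u\in A_\beta,\\
&\langle x_v,z_\beta\rangle\le-1+\xi_{v,\beta} &&\text{for all }\beta\text{ and }v\in B_\beta,\\
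&\textstyle\sum_{v\in B_\beta}\xi_{v,\beta}\le2Mk^d &&\text{for all }\beta.
\end{aligned}
$$

**Lemma 4.1.** *(SDP) is feasible.*

*Proof.* We use a coordinate $0$, and a coordinate $(i,J)$ for each axis $i$ and each dyadic block $J$ of $\{0,\ldots,2^{L-1}-1\}$. Every element of this set lies in exactly $L$ blocks, and every initial segment is a disjoint union of at most $L$ blocks.

Let $a_u$ have entry 1 in coordinate 0 and in each coordinate $(i,J)$ with $e_i(u)\in J$. For each $i$, partition $\{0,\ldots,m_i(\beta)-1\}$ into at most $L$ blocks. Let $b_\beta$ have entry 1 in coordinate 0, and entry $-2$ in each coordinate $(i,J)$ with $J$ in this partition. All other entries are 0. Then $\|a_u\|^2=1+dL$, $\|b_\beta\|^2\le1+4dL$, and

$$\langle a_u,b_\beta\rangle=1-2\,\bigl|\{i:e_i(u)<m_i(\beta)\}\bigr|.$$

Put $x_u=a_u/\sqrt{1+dL}$ and $z_\beta=b_\beta\sqrt{1+dL}$. The norm constraints hold. The inner product equals 1 on $A_\beta$ and on the vertices of Claim 4.1, and it is at most $-1$ on the rest of $B_\beta$. Set $\xi_{v,\beta}=2$ for the vertices of Claim 4.1, and $\xi_{v,\beta}=0$ otherwise. □

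The algorithm solves (SDP). This can be done in polynomial time up to an inverse-polynomial error, which affects only the constants below and which we ignore. Call $v\in B_\beta$ an *exception* of $\beta$ if $\xi_{v,\beta}>1/2$. Each biclique has at most $4Mk^d$ exceptions.

Draw a standard Gaussian vector $g$. For each $\beta$, declare $A_\beta$ *open* if $\langle g,z_\beta\rangle>0$, and declare $B_\beta$ open otherwise. A vertex *survives* if, in every biclique containing it, it is on the open side or is an exception.

**Lemma 4.2.** *Every vertex survives with probability at least $\rho$, where $\rho=2^{-O((\log\log n)^3)}$.*

*Proof.* Fix $u$ and write $g=\gamma x_u+g'$, with $g'$ orthogonal to $x_u$. Then $\gamma$ is a standard normal variable independent of $g'$. Put $T=2r\sqrt{2\ln(2D)}$ and condition on $\gamma\ge T$.

Consider a biclique $\beta$ that contains $u$, and of which $u$ is not an exception. Let $s=1$ if $u\in A_\beta$, and $s=-1$ otherwise. Then $s\langle x_u,z_\beta\rangle\ge1/2$, so

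$$s\langle g,z_\beta\rangle\ge T/2+s\langle g',z_\beta\rangle.$$

The last term is a centered Gaussian of variance at most $r^2$. So the side of $u$ fails to be open with probability at most $e^{-T^2/(8r^2)}=1/(2D)$. By the union bound, $u$ survives with conditional probability at least $1/2$.

Finally, $\Pr[\gamma\ge T]\ge e^{-(T+1)^2/2}/\sqrt{2\pi}$, and $T^2=O(r^2\log D)=O((\log\log n)^3)$. □

*Proof of Theorem 1.2.* The surviving weight has expectation at least $\rho\,w(H)$ and never exceeds $w(H)$. So it is at least $\rho\,w(H)/2$ with probability at least $\rho/2$. Since $1/\rho=n^{o(1)}$, polynomially many trials give such an outcome with high probability.

Every edge between survivors joins some $u\in A_\beta$ to some $v\in B_\beta$. As $u$ survives, $A_\beta$ is open, and so $v$ is an exception of $\beta$. Direct the edge from $u$ to $v$. All out-degrees are at most $\Delta'=4DMk^d$. Every subgraph of the survivors thus has a vertex of degree at most $2\Delta'$, and we can color the survivors greedily with $2\Delta'+1$ colors.

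We return the heaviest color class. As $\Delta'$ is polylogarithmic, its weight is at least

$$\frac{\rho\,w(H)}{2(2\Delta'+1)}\ge\frac{\mathsf{LP}(G)}{2^{O((\log\log n)^3)}}.\qquad\square$$

*Proof of Corollary 1.1.* An induced subgraph with $m$ vertices has $\mathsf{LP}\ge m/\omega(G)$ under unit weights. So Theorem 1.2 finds a color class containing a fraction at least $1/(\omega(G)f)$ of the uncolored vertices, where $f=2^{O((\log\log n)^3)}$. We repeat each call to make its failure probability polynomially small in $n$. After $O(\omega(G)f\log n)$ rounds, all vertices are colored. □

## 5 Conclusion

A representation is not needed to approximate unweighted Maximum Independent Set on rectangle graphs within a constant factor, or the weighted problem in any fixed dimension within $2^{O((\log\log n)^3)}$. We have not obtained a constant factor for weighted rectangle graphs, since the vertices discarded in Section 3 are few but may be heavy. We also leave open whether rectangle graphs admit a PTAS in this model. For $d\ge3$, the main remaining question is whether a polylogarithmic factor can be achieved from the graph alone.

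## References

[1] P. K. Agarwal, M. van Kreveld, and S. Suri. Label placement by maximum independent set in rectangles. *Computational Geometry*, 11:209–218, 1998.

[2] P. Berman, B. DasGupta, S. Muthukrishnan, and S. Ramaswami. Improved approximation algorithms for rectangle tiling and packing. In *SODA*, pages 427–436, 2001.

[3] É. Bonnet and Y. Chang. QPTAS for Max Weight Independent Set in graphs with strongly edge-sublinear separators. arXiv:2610.16025, 2026.

[4] P. Chalermsook and J. Chuzhoy. Maximum independent set of rectangles. In *SODA*, pages 892–901, 2009.

[5] P. Chalermsook and B. Walczak. Coloring and maximum weight independent set of rectangles. In *SODA*, pages 860–868, 2021.

[6] T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48:373–392, 2012.

[7] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing*, 32:1338–1355, 2003.

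[8] U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 38:629–657, 2008.

[9] J. Fox and J. Pach. Computing the independence number of intersection graphs. In *SODA*, 2011.

[10] T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:25–66, 1967.

[11] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18:30–55, 1989.

[12] W. Gálvez, A. Khan, M. Mari, T. Mömke, M. R. Pittu, and A. Wiese. A $(2+\epsilon)$-approximation algorithm for maximum independent set of rectangles. arXiv:2106.00623, 2021.

[13] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25:235–251, 1996.

[14] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182:105–142, 1999.

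[15] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45:246–265, 1998.

[16] S. Kisfaludi-Bak. A PTAS for maximum-weight independent set of rectangles. Preprint, 2026.

[17] J. Kratochvíl. A special planar satisfiability problem and a consequence of its NP-completeness. *Discrete Applied Mathematics*, 52:233–252, 1994.

[18] J. R. Lee. Separators in region intersection graphs. In *ITCS*, 2017.

[19] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46:787–832, 1999.

[20] J. S. B. Mitchell. Approximating maximum independent set for rectangles in the plane. In *FOCS*, pages 339–350, 2021.

[21] T. Nieberg, J. Hurink, and W. Kern. A robust PTAS for maximum weight independent sets in unit disk graphs. In *WG*, 2004.

[22] V. Raghavan and J. Spinrad. Robust algorithms for restricted domains. *Journal of Algorithms*, 48:160–172, 2003.

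[23] B. Rosgen and L. Stewart. Complexity results on graphs with few cliques. *Discrete Mathematics & Theoretical Computer Science*, 9:127–136, 2007.

[24] I. Tomon. Lower bounds for piercing and coloring boxes. arXiv:2209.09887, 2022.

[25] S. Zerbib. A linear bound for piercing axis-parallel rectangles. arXiv:2612.25000, 2026.

## A Proof of Lemma 2.1

**Reducing the clique size.** We use randomized rounding, as in [4]. Let $z$ be an optimal solution to (LP), and put $\mu=\lceil8(d+2)\ln(2n)\rceil$ and $M=2\mu$. For each vertex $u$, perform $\mu$ independent trials, each creating a copy of $u$ with probability $z_u$. Let $H_0$ be the resulting blow-up, and let $N_0\le nM$ be its number of vertices.

A maximal clique of $G$ receives at most $\mu$ copies in expectation. By the Chernoff bound, it receives more than $M$ with probability at most $e^{-\mu/3}\le1/(4n^{2d})$.

Every single weight is at most $\mathsf{LP}(G)$, and the expected weight of $H_0$ is $\mu\cdot\mathsf{LP}(G)$. So its weight is below half this value with probability at most $e^{-\mu/8}\le1/4$.

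With probability at least $1/2$, all cliques of $H_0$ therefore have size at most $M$, and $w(H_0)\ge M\cdot\mathsf{LP}(G)/4$. Both conditions can be checked, and we repeat until they hold.

**Existence of a cheap cover.** Call a pair $(A,B)$ of non-empty vertex sets *complete* if $B\subseteq\Gamma(A)$. The sets may overlap. The pair costs $w(A)+w(B)$ and covers the ordered pairs in $A\times B$. We want to cover all ordered pairs of adjacent vertices.

Write the ranks of the endpoints in a representation of $H_0$ as binary strings of length $k_0=O(\log n)$. Whether $u$ meets $v$ is a conjunction of $2d$ strict comparisons, each between an endpoint of $u$ and an endpoint of $v$. A true comparison has a unique *certificate*: the common prefix that is followed by 0 in the smaller string and by 1 in the larger.

For each tuple of $2d$ certificates, let $A$ be the set of vertices that fit the tuple in the role of $u$, and $B$ the set that fit it in the role of $v$. Whenever both are non-empty, $(A,B)$ is complete, and these pairs cover all adjacent pairs. For a given vertex and role, the tuple is determined by the lengths of its prefixes. The total cost is thus at most $2k_0^{2d}w(H_0)$.

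**Finding a cover.** We run the greedy set cover algorithm, which repeatedly takes a complete pair covering the most new adjacent pairs per unit cost.

By Claim 2.1, every complete pair satisfies $B\subseteq\Gamma(Z)$ and $A\subseteq\Gamma(\Gamma(Z))$ for some $Z$ with $|Z|\le2d$. Conversely, all non-empty sets satisfying these inclusions form complete pairs. For fixed $Z$, the best pair is a densest subgraph, with vertex costs, in the bipartite graph of uncovered pairs between $\Gamma(\Gamma(Z))$ and $\Gamma(Z)$. It can be found by maximum flow [11]. So the greedy algorithm runs in polynomial time, and its total cost is at most

$$(1+2\ln N_0)\cdot2k_0^{2d}w(H_0)=O(\log^{2d+1}n)\,w(H_0).$$

For each chosen pair, $K=A\cap B$ is a clique. Replace the pair by $(A\setminus K,\,B\setminus K)$ and the stars $(\{q\},\,(A\cup B)\setminus\{q\})$ for $q\in K$, omitting any with an empty side. These at most $M+1$ bicliques cover all the edges that the pair covered.

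We obtain a cover of total cost at most $D\,w(H_0)/2$, for some $D=O(\log^{2d+2}n)$. The vertices in more than $D$ bicliques then have total weight at most $w(H_0)/2$. Let $H$ be obtained by deleting them, and restrict the cover to $H$, dropping bicliques with an empty side. □

## B Proof of Claim 3.6

Let $m_0=(c_2M\sqrt\Delta)^3$, for a sufficiently large constant $c_2$. While some component has $m>m_0$ vertices, apply Theorem 2.3 to it and remove the separator. By Claim 3.5, the separator has $O(\sqrt{\Delta m}\log m)$ vertices. Spread this cost evenly over the component, so that each of its vertices pays $O(\sqrt\Delta\,m^{-1/3})$.

The sizes of the successive components in which a given vertex pays decrease by a factor of at least $4/3$, and all exceed $m_0$. Its total payment is therefore $O(\sqrt\Delta\,m_0^{-1/3})=O(1/(c_2M))$. For $c_2$ large enough, at most $N/(4032M)$ vertices are removed. The remaining components have at most $m_0=O(M^3\Delta^{3/2})$ vertices. □
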